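# Sharp Small-Error Asymptotics of Optimality Deviations in Robust Koopman-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max controller built on a proportional Koopman error bound of size $c$ is known to deviate from the actual optimal controller by $O(c)$ in squared $L^2$ norm. We determine the true size of this deviation as $c\to0$, for a fixed bilinear model with a $C^2$ nominal value function and an exponentially stable nominal closed loop. If the residual has bounded derivatives of integer order $s\ge1$, the deviation and the excess cost are $O(c^\gamma)$ with $\gamma=\max\{1,2-2/s\}$. Under a transversality condition on the initial state, this exponent is exact for the worst case over the lifted uncertainty class. We then obtain the leading constant of the excess cost for every $s$, and that of the deviation for every $s\neq2$. In the same setting, no deterministic causal controller improves the exponent of the excess cost. The min-max controller has the best leading constant among all such controllers if $s=1$, and among feedback laws of bounded gain if $s\ge3$. No classical solution of the Hamilton–Jacobi–Isaacs equation is assumed.

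**Keywords:** Data-driven control, Koopman operator, robust optimal control, minimax regret, Landau–Kolmogorov inequality.

## 1 Introduction

Koopman-based control replaces a control-affine plant by a bilinear model in lifted coordinates $z$. A finite dictionary, finite data and noise leave a residual, for which one can often certify $|r(z,u)|\le c_1|z|+c_2|u|$ [1, 3]. Lin et al. [1] use this bound in a min-max problem and compare the resulting controller $u_{ro}^*$ with the actual optimal controller $u^*$. Their main design guarantee [1, Theorem 3] has the form

$$\int_0^\infty(u_{ro}^*-u^*)^\top R(u_{ro}^*-u^*)\,dt\le C\,(c_1+c_2)\Big(V^*\int_0^\infty|\nabla V_{ro}^*|^2dt\Big)^{1/2}.\tag{1}$$

Here $V^*$ and $V_{ro}^*$ are the actual and robust value functions, which are assumed to be classical solutions. The bound is of first order in $c=c_1+c_2$. It leaves open whether this order is attained, whether smoothness of the plant helps, and whether another controller can do better.

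First-order bounds for the nominal controller were subsequently given for general surrogate models in [2]. Convergence of Koopman-based optimal feedback is studied in [4, 5], where [5] also learns the derivatives of the vector fields. For linear plants, certainty equivalence loses only the square of the parameter error [6], and nonlinear predictive control with parametric mismatch is analyzed in [7]. First-order sensitivity of stochastic min-max problems is treated in [8]. A proportional bound differs from a parametric one because it does not make the derivatives of $r$ of order $c$. The actual optimal controller can exploit narrow features of the residual that the model does not see.

This paper measures that effect. The results hold for a fixed model satisfying Assumption 1 and for small $c$. The sharpness statements also need the transversality in Assumption 2.

- *Robustness analysis.* We show that $u_{ro}^*$ is within $O(c)$ of the nominal feedback, without assuming that $V_{ro}^*$ is differentiable (**Theorem 1**). For residuals with bounded $s$-th derivatives, we replace the order $c$ in (1) by $c^{\max\{1,2-2/s\}}$ and bound the excess cost as well (**Theorem 2**). The main result gives the worst-case asymptotics in the table below (**Theorem 3**).
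- *Limits of controller design.* No deterministic causal controller has a better exponent for the excess cost. In the classes listed below, none has a better leading constant (**Theorem 4**).

| Smoothness | Excess cost | Controller deviation | Cost constant optimal among |
|---|---|---|---|
| $s=1$ | $\sim\Theta_1c$ | $\sim2\Theta_1c$ | causal controllers |
| $s=2$ | $\sim\Theta_2c$ | $\asymp c$ | not determined |
| $s\ge3$ | $\sim\Theta_sc^{2-2/s}$ | $\sim2\Theta_sc^{2-2/s}$ | feedback laws of bounded gain |

The constants $\Theta_s$ are computed along the nominal trajectory. The proofs use the completion of squares from [1, 2], Kolmogorov's inequality [9] and Le Cam's two-point method [10]. Expressing a minimax error through a modulus of continuity is an idea from optimal recovery [11].

Section 2 fixes the setting, and Section 3 proves the upper bounds. Section 4 derives the asymptotics, and Section 5 treats other controllers. Section 6 gives an example, and Section 7 concludes.

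**Notations:** $|\cdot|$ is the Euclidean or induced norm, and $\partial_e$ is the derivative in direction $e$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$, weighted by $R$ for input signals, and $\|\cdot\|_*=\|\cdot\|+\|\cdot\|_{L^\infty}$. Constants $C$ may change from line to line. They never depend on $c$ or on the residual within the class considered.

## 2 Preliminaries

As in [1], consider the lifted system and cost

$$\dot z=Az+B(z)u+r(z,u),\qquad J=\frac12\int_0^\infty\big(z^\top Qz+u^\top Ru\big)dt,\tag{2}$$

where $z\in\mathbb R^N$, $B$ is affine, $Q\succeq0$ and $R\succ0$. Since the plant is control-affine, $r(z,u)=r_1(z)+r_2(z)u$. Write $c_i=a_ic$ with fixed $a_1,a_2>0$, $a_1+a_2=1$. The proportional bound is then equivalent to

$$|r_i(z)|\le c\,b_i(z),\qquad b_1(z)=a_1|z|,\quad b_2(z)=a_2.\tag{3}$$

**Assumption 1.** On an open set $\mathcal D\ni0$, the nominal equation
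$$(\nabla V_0^*)^\top Az+\tfrac12z^\top Qz-\tfrac12(\nabla V_0^*)^\top BR^{-1}B^\top\nabla V_0^*=0$$
has a $C^2$ solution with $V_0^*(0)=0$ and $\nabla V_0^*(0)=0$. Put $u_0^*=-R^{-1}B^\top\nabla V_0^*$ and $F(z)=Az+B(z)u_0^*(z)$. The set $\mathcal D$ is forward invariant for $F$, all its orbits tend to $0$, and $DF(0)$ is Hurwitz.

This holds near the origin if, for example, $Q\succ0$ and $(A,B(0))$ is stabilizable [12]. A compact subset of $\mathcal D$ enters any neighborhood of $0$ in uniformly bounded time. Hence, on such a subset, the flow $\varphi_t$ of $F$ satisfies, for some $\mu>0$,

$$|\varphi_t(z)|\le Ce^{-\mu t}|z|,\qquad|D\varphi_t(z)|\le Ce^{-\mu t}.\tag{4}$$

Fix a compact state space $\Omega\subset\mathcal D$. Initial states $z_0$ lie in a compact set $\Omega_0\subset\operatorname{int}\Omega$ that is forward invariant for $F$. Let $\Omega_1$ be the closed $\delta$-neighborhood of $\Omega_0$, where $0<2\delta<\operatorname{dist}(\Omega_0,\partial\Omega)$.

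**Definition 1.** The class $\mathcal R$ consists of the $C^1$ residuals satisfying (3) on $\Omega$. For an integer $s\ge1$ and a fixed $M>0$, the class $\mathcal R_s$ consists of the $C^s$ members of $\mathcal R$ with $|\partial_e^sr_i|\le M$ on $\Omega$ for $i=1,2$ and all unit vectors $e$.

An input is *admissible* if $u,z\in L^2$ and $z$ stays in $\Omega$. The least admissible cost is $V^*$, and $(z^*,u^*)$ denotes any optimal pair.

The robust design of [1] solves the Hamilton–Jacobi–Isaacs (HJI) equation $H(z,\nabla V_{ro}^*)=0$, where

$$H(z,p)=\min_u\Big\{p^\top(Az+B(z)u)+\tfrac12z^\top Qz+\tfrac12u^\top Ru+(c_1|z|+c_2|u|)|p|\Big\}.\tag{5}$$

Let $\pi(z,p)$ be the unique minimizer, so that $u_{ro}^*=\pi(z,\nabla V_{ro}^*)$. If $V_{ro}^*$ is only Lipschitz, we allow any value in the convex hull of $\pi(z,\partial V_{ro}^*(z))$, where $\partial$ is the Clarke gradient. This map is upper semicontinuous with compact convex values, so closed-loop solutions exist. All results hold for every selection and every solution. The quantities of interest are

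$$\Delta_u=\|u_{ro}^*(z^*)-u^*\|^2,\qquad\Delta_J=J(u_{ro}^*)-V^*.\tag{6}$$

The first is the left side of (1), and the second is the excess cost on the actual system.

We describe an input by its *correction* $v=u-u_0^*(z)$. Put $\bar z(t)=\varphi_t(z_0)$ and
$$G(z)=\nabla V_0^*(z)^\top r(z,u_0^*(z)),\qquad\bar G=\int_0^\infty G(\bar z)\,dt.$$
Let $y_v$ solve

$$\dot y=DF(\bar z)y+B(\bar z)v,\qquad y(0)=0.\tag{7}$$

**Lemma 1.** *Let Assumption 1 hold, and let $c$ be small, $r\in\mathcal R$ and $z_0\in\Omega_0$.*

*(a) Every admissible input satisfies*
$$\|z-\bar z\|_*\le C(\|v\|+c|z_0|),\tag{8}$$
$$J=V_0^*(z_0)+\tfrac12\|v\|^2+\int_0^\infty G(z)\,dt+O(c\|z\|\|v\|).\tag{9}$$

*(b) Every correction of sufficiently small norm is admissible. So is every solution with $|v|\le Lc|z|$, for fixed $L$, and then $\|v\|\le Cc|z_0|$.*

*(c) An optimal input exists.*

*(d) As $\|v\|+c\to0$, we have $\|z-\bar z-y_v\|_*=o(\|v\|)+O(c)$, uniformly in $r$.*

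The proof is in Appendix A.

**Remark 1 (Scope of the uncertainty class).** Following [1], we regard $r$ as a function of the lifted state. Suppose the plant has $C^s$ vector fields, the dictionary $\Psi$ is $C^{s+1}$ with Lipschitz constant $L_p$ and $\Psi(0)=0$, and $x=C_x\Psi(x)$. The residual evaluated at $x=C_xz$ is then $C^s$ in $z$. If the error bound is certified on $C_x\Omega$, this residual obeys (3) once $c_1$ is multiplied by $L_p|C_x|$. Our upper bounds therefore apply to it.

The lower bounds concern the whole class $\mathcal R_s$. For $\Psi(x)=x$, every member is the residual of a plant. For a proper lifting, we do not claim that the extremal residuals preserve the image of $\Psi$.

## 3 Robust Control and Optimality Deviation

We first locate the robust controller relative to the nominal one. Viscosity solutions refer to the equation $-H=0$.

**Theorem 1.** *Under Assumption 1 and for small $c$, the HJI equation has a Lipschitz viscosity solution $V_{ro}^*$ on a neighborhood of $\Omega$ such that*
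$$|u_{ro}^*(z)-u_0^*(z)|\le Cc|z|,\qquad z\in\Omega.\tag{10}$$
*Every solution $\hat V\in C^1(\mathcal D)$ with $\hat V(0)=0$ and $\hat V\ge V_0^*$ coincides with $V_{ro}^*$ near $\Omega$.*

A min-max value dominates the nominal value because $r=0$ is allowed. Thus $V_{ro}^*$ is the function used in [1] whenever the latter is classical on $\mathcal D$.

**Proof.** *Step 1: preparation.* Kurzweil's converse theorem [13] gives a smooth positive definite function that is proper on $\mathcal D$ and decreases along $F$. Add $\int_0^\infty|\varphi_t(z)|^2dt$ to it and call the sum $U$. Choose $l$ with $\Omega\subset\{U<l\}$, and put $S=\{U\le l+1\}$. By (4), $U$ is $C^1$, and on the compact set $S$,
$$\nabla U^\top F\le-|z|^2,\qquad|\nabla U|\le C|z|,\qquad U\asymp|z|^2.$$

Let $\varrho=c_1|z|+c_2|u_0^*+v|$. The nominal equation gives
$$\tilde H(z,q):=H(z,\nabla V_0^*+q)=\min_v\max_{|\zeta|\le1}\Big\{q^\top(F+Bv+\varrho\zeta)+\tfrac12v^\top Rv+\varrho\,(\nabla V_0^*)^\top\zeta\Big\}.$$
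Optimality in (5) implies $|R\pi+B^\top p|\le c_2|p|$. The minimizing $v$ therefore satisfies
$$|v|\le C(|q|+c|z|),\qquad z\in S.\tag{11}$$

*Step 2: existence.* Restrict $v$ to $\eta|z|\xi$ with $|\xi|\le1$. Consider the game with dynamics $F+Bv+\varrho\zeta$ and running cost $\frac12v^\top Rv+\varrho(\nabla V_0^*)^\top\zeta$. For small $\eta+c$ we have $\dot U\le-|z|^2/2$. Thus $S$ is invariant, and all plays decay exponentially at a uniform rate.

Choose $T$ with $|D\varphi_T|\le1/4$ on $S$. The perturbation of $F$ has Lipschitz constant $O(\eta+c)$. Take two plays $z,z'$ with the same $(\xi,\zeta)$. Their difference solves a linear equation whose matrix is uniformly close to $DF(\varphi_t(z(0)))$ on $[0,T]$, provided $\eta+c+|z(0)-z'(0)|$ is small. The difference is then at least halved at time $T$. Iteration gives $|z(t)-z'(t)|\le C|z(0)-z'(0)|$ for all $t$.

The running cost is $O((\eta^2+c)|z|^2)$, with local Lipschitz constant $O((\eta^2+c)|z|)$. Hence the finite-horizon upper values converge uniformly on $S$ to a function $W$ with $|W|\le C(\eta^2+c)|z|^2$. For nearby points,
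$$|W(z)-W(z')|\le C(\eta^2+c)(|z|+|z'|)|z-z'|.$$

For bounded Lipschitz data and compact control sets, the finite-horizon upper value is a viscosity solution of the Isaacs equation with the min-max Hamiltonian [14, Theorem 4.1]. We apply this after cutting off the data outside $S$. Viscosity solutions are stable under uniform limits, so $W$ solves the restricted stationary equation in $\{U<l+1\}$.

Every test gradient $q$ of $W$ obeys $|q|\le C(\eta^2+c)|z|$. By (11), the unrestricted minimizer has $|v|\le C_0(\eta^2+c)|z|$, with $C_0$ independent of $\eta$ and $c$. Take $\eta=2C_0c$, with $c$ so small that $\eta^2\le c$. The restriction is then inactive, so $V_{ro}^*=V_0^*+W$ solves the HJI equation. The Lipschitz estimate and (11) give (10).

*Step 3: identification.* There is a fixed $\theta_1>0$ such that, for small $c$, $|q|\le\theta_1|z|$ and every $\theta>0$,
$$\tilde H(z,q+\theta\nabla U)\le\tilde H(z,q)+\theta\big[\nabla U^\top(F+Bv)+\varrho|\nabla U|\big]\le\tilde H(z,q)-\tfrac\theta2|z|^2.\tag{12}$$
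Here $v$ is the minimizer for $q$, and we used (11). Put $\hat W=\hat V-V_0^*\ge0$. Let $\chi$ be $C^1$, with $\chi'>0$ and $\chi(t)=\nu t$ on $[0,l]$.

First choose $\chi(l+1)$ so large that $\hat W-W-\chi(U)<0$ on $\{U=l+1\}$. A positive maximum of this function would occur at an interior point $z\ne0$. There $q=\nabla\hat W-\chi'\nabla U$ is a test gradient of $W$ from below, so $\tilde H(z,q)\le0$. By (12), $\tilde H(z,\nabla\hat W)<0$, a contradiction.

Next choose $\chi'\le\theta_0$ and $\chi(l+1)\ge\theta_0/2$, with $\theta_0$ small and fixed. Since $W=O(c)$, the function $W-\hat W-\chi(U)$ is negative on $\{U=l+1\}$. At a positive maximum, $q=\nabla\hat W+\chi'\nabla U$ satisfies $\tilde H(z,q)\ge0$ and $|q|\le Cc|z|$. Then $|\nabla\hat W|\le\theta_1|z|$, and (12) gives $\tilde H(z,q)<0$, again a contradiction.

Letting $\nu\to0$ proves $W=\hat W$ on $\{U\le l\}$. ∎

By Lemma 1(b), $u_{ro}^*$ is admissible for every $r\in\mathcal R$. From now on we use no property of it other than (10).

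**Theorem 2.** *Let Assumption 1 hold and let $c$ be small. For $r\in\mathcal R$, put $\lambda=\max_{\Omega_1}(|Dr_1|+|Dr_2|)$. For all $z_0\in\Omega_0$,*
$$\Delta_u+\Delta_J\le C\min\{c,(c+\lambda)^2\}\,|z_0|^2.\tag{13}$$
*In particular, $\Delta_u+\Delta_J\le Cc^\gamma|z_0|^2$ on $\mathcal R_s$, where $\gamma=\max\{1,2-2/s\}$.*

**Proof.** Since $|G|\le Cc|z|^2$, Lemma 1(a) gives, for every admissible input,
$$\big|J-V_0^*(z_0)-\tfrac12\|v\|^2\big|\le Cc(|z_0|^2+\|v\|^2).\tag{14}$$
The correction of $u_{ro}^*$ has norm $O(c|z_0|)$. Comparing it with the optimal correction $v^*$ yields $\Delta_J+\|v^*\|^2\le Cc|z_0|^2$.

If $\|v\|=O(\sqrt c\,|z_0|)$, the segment from $\bar z(t)$ to $z(t)$ lies in $\Omega_1$ by (8). There $|\nabla G|\le C(c+\lambda)|z|$, so
$$\big|J-V_0^*(z_0)-\bar G-\tfrac12\|v\|^2\big|\le C(c+\lambda)|z_0|(\|v\|+c|z_0|).\tag{15}$$
Applying this to both controllers gives
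$$\Delta_J+\tfrac12\|v^*\|^2\le C(c+\lambda)|z_0|(\|v^*\|+c|z_0|).\tag{16}$$
Also, $\Delta_u^{1/2}=\|v^*\|+O(c|z_0|)$ by (10). Young's inequality now proves (13).

For $r\in\mathcal R_s$ and $z\in\Omega_1$, the function $x\mapsto c^{-1}r_i(z+c^{1/s}xe)$ and its $s$-th derivative are bounded on $[-1,1]$. Its Taylor polynomial of degree $s-1$ is therefore bounded there, and so are its coefficients. Hence
$$|\partial_e^jr_i|\le Cc^{1-j/s}\quad\text{on }\Omega_1,\qquad0\le j\le s.\tag{17}$$
The case $j=1$ completes the proof. ∎

**Remark 2 (Price of robustness).** Taking $r=0$ shows that the nominal extra cost in [1, Theorem 2] is $O(c^2)$. More generally, (13) is $O(c^2)$ on any fixed finite-dimensional space of residuals, where $\lambda\le Cc$. This agrees with the order known for linear certainty equivalence [6].

## 4 Smoothness and the Exact Optimality Deviation

### 4.1 The Leading Constant

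Fix $z_0\in\Omega_0$. Constants may now depend on $z_0$.

**Assumption 2.** $\nabla V_0^*(z_0)\ne0$, and some column of $B(z_0)$ is linearly independent of $F(z_0)$.

Put $p=\nabla V_0^*(\bar z)$ and $\bar u=u_0^*(\bar z)$. The flow $\varphi_t$ is the projection of a polynomial Hamiltonian system started on the graph of $\nabla V_0^*$. Hence $\bar z$, $p$, $\bar u$, $D\varphi_t(z_0)$ and $DF(\bar z)$ are real analytic in $t$. The orbit is injective, has nonzero velocity, and tends to $0$ without reaching it.

Let $P(t)$ be the orthogonal projection onto $\dot{\bar z}(t)^\perp$, and put $n_v=Py_v$. Assumption 2 has the following consequence.

**(T)** For every $t_1>0$ there is $v_0\in C_c^\infty(0,t_1)$ with $n_{v_0}(t)\ne0$ for all $t\ge t_1$.

Indeed, a short pulse near $t=0$ makes $y_{v_0}$ close to the column in Assumption 2. Afterwards $y_{v_0}$ and $\dot{\bar z}$ solve the same homogeneous linear equation, so they remain independent.

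We use Kolmogorov's theorem [9] in the following form. If $s\ge2$, $|f|\le b$ on $\mathbb R$ and $f^{(s-1)}$ is $M$-Lipschitz, then
$$|f'|\le K_sb^{1-1/s}M^{1/s},\qquad K_s=\frac{\mathcal K_{s-1}}{\mathcal K_s^{1-1/s}},\quad\mathcal K_j=\frac4\pi\sum_{k\ge0}\Big(\frac{(-1)^k}{2k+1}\Big)^{j+1}.$$
For $b=M=1$, an odd periodic Euler spline $\phi_s$ in this class has $\phi_s'(0)=K_s$.

For $x\ge0$ define
$$\Phi_1(x)=\mathbf 1_{x>0},\qquad\Phi_2(x)=1-\tfrac12(\sqrt2-x)_+^2,\qquad\Phi_s(x)=K_sx\quad(s\ge3).$$
Then set
$$\omega_s(b,d)=2b\,\Phi_s\big((M/b)^{1/s}d/2\big),\qquad\Gamma_s(t,d)=|p|\big[\omega_s(a_1|\bar z|,d)+|\bar u|\,\omega_s(a_2,d)\big],$$
$$\Theta_s=\sup_{v\in L^2}\Big\{\int_0^\infty\Gamma_s(t,|n_v(t)|)\,dt-\tfrac12\|v\|^2\Big\}.\tag{18}$$
After rescaling, $\Gamma_s(t,d)$ is the largest saving that a residual can offer at distance $d$ from the nominal orbit. The last term of (18) is the cost of moving there.

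**Theorem 3.** *Let Assumptions 1 and 2 hold and let $s\ge1$ be an integer. Then $0<\Theta_s<\infty$ and, as $c\to0$,*
$$\sup_{r\in\mathcal R_s}\Delta_J=(\Theta_s+o(1))\,c^\gamma.$$
*If $s\ne2$, then*
$$\sup_{r\in\mathcal R_s}\Delta_u=(2\Theta_s+o(1))\,c^\gamma.$$
*If $s=2$, the last supremum lies between two positive multiples of $c$. Moreover, $\Theta_1=2\mathcal I$, where $\mathcal I=\int_0^\infty|p|(a_1|\bar z|+a_2|\bar u|)\,dt$.*

### 4.2 Auxiliary Results

Put $\epsilon=c^{\gamma/2}$ and $h=c^{1/s}$. Then $c=o(\epsilon)$, and $\epsilon=c/h$ for $s\ge2$. By (14), (15) and (17), an input whose cost is $V^*+O(\epsilon^2)$ has $\|v\|=O(\epsilon)$. For corrections of this size, Lemma 1 gives
$$\|z-\bar z-y_v\|_*=o(\epsilon),\qquad J=V_0^*(z_0)+\tfrac12\|v\|^2+\int_0^\infty G(z)\,dt+o(\epsilon^2).\tag{19}$$
If $v/\epsilon\rightharpoonup\hat v$ weakly in $L^2$, then $(z-\bar z)/\epsilon\to y_{\hat v}$ locally uniformly. Also, $\Delta_u=\|v^*\|^2+o(\epsilon^2)$.

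**Lemma 2.** *Let $s\ge2$. Along a sequence $c\to0$, let $r\in\mathcal R_s$, and let points $z,z'$ tend to $z_\infty\in\Omega_0\setminus\{0\}$ with $|z-z'|/\epsilon\to d$. Then*
$$\limsup\epsilon^{-2}|r_i(z)-r_i(z')|\le\omega_s(b_i(z_\infty),d).$$

**Lemma 3.** *Let $s\ge2$ and $r\in\mathcal R_s$. Put $\beta=\max_{\Omega_1}(|D^2r_1|+|D^2r_2|)$, and define $\ell\in L^2$ by*
$$\langle\ell,v\rangle=\int_0^\infty p^\top D_zr(\bar z,\bar u)\,y_v\,dt.$$
*Then $\|\ell\|=O(\epsilon)$. For $\|v\|=O(\epsilon)$, uniformly in $r$,*
$$\big|J-V_0^*(z_0)-\bar G-\tfrac12\|v+\ell\|^2+\tfrac12\|\ell\|^2\big|\le C\beta\|v\|^2+o(\epsilon^2).\tag{20}$$

The proofs are in Appendices B and C.

All our extremal residuals have a common form. Choose $\chi_1,\chi_2\in C_c^\infty((0,\infty);[0,1])$ with $p\neq0$ on both supports and $\bar u\ne0$ on the support of $\chi_2$. Near the corresponding arcs, the time parameter of the nearest orbit point is a smooth function of $z$. Through it we regard functions of $t$ as functions of $z$. Let $E_1$ and $E_2$ be
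$$\chi_1\frac p{|p|}\qquad\text{and}\qquad\chi_2\frac{p\bar u^\top}{|p||\bar u|},$$
each multiplied by a cutoff in the distance to the orbit that equals one near distance zero. These fields are smooth and have norm at most one. They are supported in an arbitrarily thin tube that avoids the origin.

Put $w_1=\chi_1a_1|p||\bar z|$, $w_2=\chi_2a_2|p||\bar u|$ and $w=w_1+w_2$. For scalar functions $|f_i|\le1$, consider the residual
$$r_i=c\,b_iE_if_i.\tag{21}$$
It satisfies (3). Along trajectories tending uniformly to $\bar z$,
$$G(z(t))=c\sum_i\big(w_i(t)+o(1)\big)f_i(z(t))\tag{22}$$
uniformly in $t$, and $G(z(t))$ vanishes outside a fixed bounded interval.

**Lemma 4.** *Let $s=1$. Along a sequence $c\to0$, let $z'$ be trajectories with residuals in $\mathcal R$ and corrections satisfying $v'/\epsilon\rightharpoonup\hat v'$. There are smooth functions $\psi:\mathbb R^N\to[0,1]$, equal to one within distance $c^{3/4}$ of $z'([0,\infty))$, with the following properties.*

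*(a) The residuals (21) with $f_1=f_2=\pm(1-2\psi)$ belong to $\mathcal R_1$ for small $c$.*

*(b) If $z$ is a second such family, with weak limit $\hat v$, and $n_{\hat v}(t)\ne n_{\hat v'}(t)$, then $\psi(z(t))=0$ for small $c$.*

The proof is in Appendix D.

### 4.3 Proof of Theorem 3

*Step 1: the constant.* For $s\ge2$ we have $\Gamma_s(t,d)\le C|\bar z(t)|d$ and $\|n_v\|\le C\|v\|$, so $\Theta_s<\infty$. Since $\omega_s$ has positive slope at $d=0$, a small multiple of $v_0$ in (T) shows $\Theta_s>0$. For $s=1$, the integral in (18) is at most $2\mathcal I$. Small multiples of $v_0$, with $t_1\to0$, show that $\Theta_1=2\mathcal I$.

*Step 2: upper bounds.* Let $s=1$. By (3) and (8), $|\int G(z)dt|\le(\mathcal I+o(1))c$ for both controllers. Thus (19) gives
$$\Delta_J+\tfrac12\Delta_u\le(2\mathcal I+o(1))c,$$
which proves both upper bounds.

Let $s\ge2$. Take any sequence $c\to0$ with $r\in\mathcal R_s$, and pass to a subsequence with $v^*/\epsilon\rightharpoonup\hat v$. Using (15) for $u_{ro}^*$ and (19) for $u^*$,
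$$\Delta_J=\int_0^\infty[G(\bar z)-G(z^*)]\,dt-\tfrac12\|v^*\|^2+o(\epsilon^2).$$
Since $|\nabla G|\le C\epsilon|z|$ on $\Omega_1$, the part of the integral beyond time $T$ is at most $C\epsilon^2(e^{-\mu T}+\epsilon)$.

On $[0,T]$ we remove the tangential displacement by a change of time. Put $\alpha=\dot{\bar z}^\top y_{\hat v}/|\dot{\bar z}|^2$ and $\tau(t)=t+\epsilon\alpha(t)$, extending $\bar z$ slightly to negative times. Then
$$z^*(t)-\bar z(\tau(t))=\epsilon\,n_{\hat v}(t)+o(\epsilon)$$
uniformly on $[0,T]$. The function $\alpha$ is absolutely continuous and $G=O(c)$, so
$$\int_0^TG(\bar z(\tau))\,dt=\int_0^TG(\bar z(\tau))\dot\tau\,dt+O(c\epsilon)=\int_0^TG(\bar z)\,dt+O(c\epsilon).$$

In the difference $G(\bar z(\tau))-G(z^*)$, replacing $\nabla V_0^*$ and $u_0^*$ by $p(t)$ and $\bar u(t)$ costs $O(c\epsilon)$. Lemma 2 therefore gives
$$\limsup\epsilon^{-2}\big[G(\bar z(\tau(t)))-G(z^*(t))\big]\le\Gamma_s(t,|n_{\hat v}(t)|).$$
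These quotients are uniformly bounded. Apply the reverse Fatou lemma and weak lower semicontinuity of the norm, and then let $T\to\infty$. This gives $\limsup\epsilon^{-2}\Delta_J\le\Theta_s$.

*Step 3: lower bound for the cost.* Let $s\ge1$. By Fatou's lemma, the functional in (18) is lower semicontinuous on $L^2$. It therefore suffices to treat $v\in C_c^\infty(0,\infty)$. Write $n=n_v$, choose the $\chi_i$ supported in $\{n\ne0\}$, and define in the tube
$$\sigma(z)=\frac{n^\top(z-\bar z)}{|n|}.$$
On the orbit, $\sigma=0$ and $\nabla\sigma=n/|n|$, because $n\perp\dot{\bar z}$.

Let $\phi$ be the convolution of an even nonnegative mollifier with the following odd function: $\max\{-1,\min\{x,1\}\}$ if $s=1$, the odd extension of $\Phi_2$ if $s=2$, and $\phi_s$ if $s\ge3$. Then $\phi$ is odd, all its derivatives are bounded, and $|\phi|,|\phi^{(s)}|\le1$. Fix $\vartheta\in(0,1)$ and use (21) with
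$$f_i=-\phi\Big(\frac{k_i\,(\sigma-\epsilon|n|/2)}h\Big),\qquad k_i=\vartheta\,(M/b_i)^{1/s}.\tag{23}$$
Since $c=h^s$, the product and chain rules give
$$|\partial_e^sr_i|\le b_i\big|\nabla[k_i(\sigma-\epsilon|n|/2)]\big|^s+O(h).$$
On the orbit, $b_i|\nabla(k_i\sigma)|^s=\vartheta^sM$. If the tube is fixed thin enough, then $r\in\mathcal R_s$ for all small $c$.

Along the robust trajectory, $\sigma=o(\epsilon)$. Along the trajectory with correction $\epsilon v$, we have $\sigma=\epsilon|n|+o(\epsilon)$. For $x>0$, let
$$\Phi(x)=\lim_{c\to0}c\,\epsilon^{-2}\phi(x\epsilon/h).$$
This limit is $1$ if $s=1$, $\phi(x)$ if $s=2$, and $\phi'(0)x$ if $s\ge3$. By (22), $\epsilon^{-2}G$ converges boundedly to $\sum_iw_i\Phi(k_i|n|/2)$ along the first trajectory, and to its negative along the second. Since $V^*$ is at most the cost of the second trajectory, (19) gives
$$\liminf\epsilon^{-2}\Delta_J\ge\int_0^\infty2\sum_iw_i\,\Phi(k_i|n|/2)\,dt-\tfrac12\|v\|^2.$$
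Let the mollifier shrink, let $\vartheta\uparrow1$, and let the $\chi_i$ exhaust their permitted supports. The integrand tends to $\Gamma_s(t,|n|)$. With Step 2, this proves the formula for $\Delta_J$.

*Step 4: the deviation for $s\ge2$.* If $s=2$, then (16) gives $\Delta_J\le C\epsilon(\|v^*\|+c)$. Step 3 forces $\sup\Delta_u\ge c/C$, and Theorem 2 gives the upper bound.

If $s\ge3$, then $\beta\to0$ uniformly by (17). Comparing $v^*$ with $-\ell$ in (20) gives $\|v^*+\ell\|=o(\epsilon)$. Hence, uniformly in $r$,
$$\Delta_J=\tfrac12\|\ell\|^2+o(\epsilon^2),\qquad\Delta_u=\|\ell\|^2+o(\epsilon^2).\tag{24}$$
The formula for $\Delta_u$ follows from that for $\Delta_J$.

*Step 5: the deviation for $s=1$.* We make the residual favorable only in a thin channel, and make the channel cost almost as much to follow as it saves. The analytic matrix $PB(\bar z)$ is nonzero at $t=0$, so its zeros are isolated. Choose the $\chi_i$ to vanish near these zeros, with $\int w$ arbitrarily close to $\mathcal I$.

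Fix $\vartheta\in(0,1)$. Choose a measurable $v_1$ with $v_1(t)$ in the column space of $R^{-1}B^\top P$ and $v_1^\top Rv_1=4\vartheta w$. Let $z'$ be the trajectory with $r=0$ and correction $\epsilon v_1$. Take the residual of Lemma 4 with $f_i=1-2\psi$.

By Gronwall's inequality, this residual moves that trajectory by only $O(c)$ on bounded intervals, so $\psi=1$ along it. Equations (19) and (22) give
$$V^*\le V_0^*(z_0)+c\,(2\vartheta-1)\int w+o(c).\tag{25}$$

Let $\hat v$ be any weak limit point of $v^*/\epsilon$, and put $Z=\{t:n_{\hat v}=n_{v_1}\}$. Write $y_{\hat v}-y_{v_1}=\alpha\dot{\bar z}+n$ with $n=n_{\hat v}-n_{v_1}$. Almost everywhere on $Z$ we have $n=\dot n=0$, so (7) gives $B(\hat v-v_1)=\dot\alpha\,\dot{\bar z}$. By the choice of $v_1$, it follows that $v_1^\top R(\hat v-v_1)=0$. Thus $\hat v^\top R\hat v\ge4\vartheta w$ almost everywhere on $Z$.

Off $Z$, Lemma 4(b) gives $c^{-1}G(z^*)\to w$. On $Z$, its lower limit is at least $-w$. Combining this with (19) and (25),
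$$(2\vartheta-1)\int w\ \ge\ \tfrac12\|\hat v\|^2+\int w-2\int_Zw\ \ge\ \int w-2(1-\vartheta)\int_Zw.$$
Hence $\int_Zw=\int w$, and $\|\hat v\|^2\ge4\vartheta\int w$. Therefore $\liminf\Delta_u/c\ge4\vartheta\int w$, which is arbitrarily close to $4\mathcal I=2\Theta_1$. ∎

**Remark 3 (Robust versus nominal design).** The controller $u_0^*$ also satisfies (10), so Theorems 2 and 3 hold for it with the same $\Theta_s$. The comparison in [1, Remark 5] involves two upper bounds that could not be ordered. Under our assumptions, the two worst-case excess costs agree to leading order. For $s\ne2$, so do the two worst-case deviations.

## 5 Limits of Correcting the Optimality Deviation

A *causal controller* is a deterministic rule that generates the input from the observed past and has a well-posed closed loop. It may be adaptive, and it may depend on $c$, $s$, $M$ and $z_0$, but not on $r$. We use only the following property. If two residuals agree near the trajectory generated under one of them up to time $t$, then both generate the same input up to time $t$.

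Let $\mathcal E(c)=\sup_{r\in\mathcal R_s}(J-V^*)$ be its worst-case excess cost, with $J=\infty$ for an inadmissible input. A family of static feedback laws $\kappa_c$ has *bounded gain* if $\kappa_c(0)=0$ and, for some fixed $L$,
$$|\kappa_c(z)-\kappa_c(z')|\le L(|z-z'|+c)\quad\text{on }\Omega.$$
By (10), $u_{ro}^*$ has bounded gain.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) If $s=1$, every causal controller satisfies $\liminf_{c\to0}c^{-1}\mathcal E(c)\ge\Theta_1$.*

*(b) If $s\ge2$, there is $\Theta_s'>0$ such that every causal controller satisfies $\liminf_{c\to0}c^{-\gamma}\mathcal E(c)\ge\Theta_s'$.*

*(c) If $s\ge3$, every feedback family of bounded gain satisfies $\liminf_{c\to0}c^{-\gamma}\mathcal E(c)\ge\Theta_s$.*

**Proof.** Work along a sequence realizing the lower limit, which we may assume finite. The corrections of the controller are then $O(\epsilon)$.

(a) Run the controller against (21) with $f_i=1$. Call its trajectory $z'$, and pass to a subsequence with $v'/\epsilon\rightharpoonup\hat v'$. Now replace $f_i$ by $2\psi-1$ from Lemma 4. The residual is unchanged near $z'$, so the controller generates the same trajectory. Its cost is at least $V_0^*(z_0)+c\int w-o(c)$.

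Take $v_0$ from (T), with $t_1$ before the support of $w$. The sets $\{t\ge t_1:\theta n_{v_0}=n_{\hat v'}\}$ are disjoint for distinct $\theta$. We can therefore choose an arbitrarily small $\theta>0$ for which this set is null. By Lemma 4(b), the correction $\epsilon\theta v_0$ costs
$$V_0^*(z_0)+c\Big(\tfrac12\theta^2\|v_0\|^2-\int w\Big)+o(c).$$
Subtract the two costs, then let $\theta\to0$ and $\int w\to\mathcal I$.

(b) Let $v^\pm$ be the corrections of the controller under two residuals $\pm r\in\mathcal R_s$. Comparing them with $\mp\ell$ in (20) gives
$$\mathcal E(c)\ge\tfrac12\|v^\pm\pm\ell\|^2-C\beta\big(\|v^\pm\|^2+\|\ell\|^2\big)-o(\epsilon^2).\tag{26}$$

Fix $t_1$ and $v_0$ as in (T), and define $\sigma$ with $n=n_{v_0}$. Take $\chi_1\not\equiv0$ supported after $t_1$, and take the tube disjoint from $\bar z([0,t_1])$. Use (21) with $f_1=\sin(k\sigma/h)$ and $f_2=0$. For small fixed $k$ and small $c$, we have $\pm r\in\mathcal R_s$ and $\beta\le Ck^2+o(1)$.

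On the orbit, $p^\top D_zr=k\epsilon\,w_1n^\top/|n|$. Thus $\ell=k\epsilon\,\ell_0$, with $\ell_0$ independent of $k$ and $c$. Since $\langle\ell_0,v_0\rangle=\int w_1|n|>0$, the number $e_0=\int_0^{t_1}\ell_0^\top R\ell_0\,dt$ is positive.

By (8), neither trajectory reaches the tube before $t_1$. Hence $v^+=v^-$ on $[0,t_1]$, and the parallelogram law gives
$$\max_\pm\|v^\pm\pm\ell\|^2\ge e_0k^2\epsilon^2.$$
Insert $\|v^\pm\|^2\le2\|v^\pm\pm\ell\|^2+2\|\ell\|^2$ into (26). For small $k$ we obtain
$$\liminf\epsilon^{-2}\mathcal E(c)\ge e_0k^2/4-Ck^4>0.$$
This bound does not depend on the controller.

(c) Let $\nu>0$. By Step 3 above and (24), a residual of the form (23) has $\frac12\|\ell\|^2\ge(\Theta_s-\nu)\epsilon^2$ for small $c$. Its $\ell$ is supported in a fixed interval $[0,T]$. Bounded gain and Gronwall's inequality show that the trajectories under $\pm r$ differ by $O(c)$ on $[0,T]$. The same then holds for $v^+$ and $v^-$. Therefore $\max_\pm\|v^\pm\pm\ell\|\ge\|\ell\|-O(c)$. Since $\beta\to0$, (26) completes the proof. ∎

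## 6 An Explicit Example

Take $N=2$, $\Psi(x)=x$, $A=0$, $B=Q=R=I_2$ and $c_1=c_2=c/2$. Let $\Omega_0$ and $\Omega$ be the discs of radii $1$ and $2$, and let $|z_0|=1$. Then $V_0^*=|z|^2/2$ and $\bar z=p=-\bar u=e^{-t}z_0$. Both assumptions hold.

For $s=1$ we have $\mathcal I=1/2$, so $\sup\Delta_u\sim2c$. Here $V_{ro}^*$ is a multiple $1+O(c)$ of $V_0^*$, and the bound printed in [1, Theorem 3] equals
$$4\max\{c_1,c_2\}\Big(V^*\int_0^\infty|\nabla V_{ro}^*|^2dt\Big)^{1/2}=(1+o(1))\,c.$$
The discrepancy comes from a factor $\frac12$ that multiplies the deviation in the integrated identity of that proof and is omitted in the next estimate. Restoring it doubles the printed constant. The example shows that the doubled constant cannot be lowered over $\mathcal R_1$.

For $s\ge3$, put $\alpha=1-1/s$. The normal component of (7) satisfies $\dot y_\perp=-y_\perp+v_\perp$, and $\Gamma_s(t,d)=g(t)d$ with
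$$g(t)=K_sM^{1/s}2^{-\alpha}\big(e^{-(1+\alpha)t}+e^{-2t}\big).$$
The kernel of this scalar equation is positive, so the supremum in (18) is attained at $v_\perp(t)=\int_t^\infty e^{t-\tau}g(\tau)\,d\tau$. Consequently,
$$\sup_{\mathcal R_s}\Delta_u\sim\frac{K_s^2M^{2/s}}{4^\alpha}\Big[\frac1{2(1+\alpha)(2+\alpha)^2}+\frac2{3(2+\alpha)(3+\alpha)}+\frac1{36}\Big]c^{2\alpha}.$$
For $s=3$ we have $K_3=(9/8)^{1/3}$, and the right side is approximately $0.0593\,M^{2/3}c^{4/3}$.

## 7 Conclusions

For a fixed regular nominal model and a transversal initial state, the worst-case optimality deviation of the robust Koopman controller over $\mathcal R_s$ has exact order $c^{\max\{1,2-2/s\}}$. The first-order estimate has the right order for one or two bounded derivatives and improves from the third onward. The leading constant of the excess cost is given by (18) for every integer $s\ge1$.

The leading constant of $\Delta_u$ at $s=2$ is not determined here. Neither is the exact minimax constant over all causal controllers for $s\ge2$.

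## Appendix A. Proof of Lemma 1

While $z\in\Omega$, we have $\dot z=F(z)+d$ with $|d|\le C(|v|+c|z|)$. Differentiating $\varphi_{t-\tau}(z(\tau))$ in $\tau$ gives Alekseev's formula [15],
$$z(t)-\bar z(t)=\int_0^tD\varphi_{t-\tau}(z(\tau))\,d(\tau)\,d\tau.$$
On each finite interval, (4) and Young's convolution inequality give
$$\|z-\bar z\|_*\le C\big(\|v\|+c|z_0|+c\|z-\bar z\|\big),$$
with $C$ independent of the interval. Absorbing the last term proves (8). If $|v|\le Lc|z|$, the term $\|v\|$ is handled in the same way. In both cases of (b), the estimate keeps $z$ in $\Omega_1$, so it holds for all time. This proves (b).

For an admissible input, $z,\dot z\in L^2$, and hence $z(t)\to0$. The nominal equation gives
$$\frac d{dt}V_0^*(z)+\tfrac12z^\top Qz+\tfrac12u^\top Ru=\tfrac12v^\top Rv+G(z)+(\nabla V_0^*)^\top r_2v.$$
Integration proves (9).

By (8) and (9), a minimizing sequence has $u$, $z$ and $\dot z$ bounded in $L^2$. Along a subsequence, the inputs converge weakly and the states converge locally uniformly. The dynamics are affine in $u$, so the limit is an admissible pair. Weak lower semicontinuity of $J$ proves (c).

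Finally, $z-\bar z-y_v$ solves the linear equation with matrix $DF(\bar z)$, zero initial value and forcing
$$\big[F(z)-F(\bar z)-DF(\bar z)(z-\bar z)\big]+\big[B(z)-B(\bar z)\big]v+r(z,u).$$
By (8) and uniform continuity of $DF$, this forcing has $L^2$ norm $o(\|v\|)+O(c)$. The transition matrix decays exponentially by (4), which proves (d). ∎

## Appendix B. Proof of Lemma 2

Pair $r_i$ with unit vectors that realize the norm of $r_i(z)-r_i(z')$, and call the resulting scalar function $\tilde r$. Let $e$ be the unit direction from $z$ to $z'$, and put $f_c(x)=c^{-1}\tilde r(z+hxe)$.

The domains of $f_c$ exhaust $\mathbb R$, and $|f_c^{(s)}|\le M$. Locally uniformly, $|f_c|\le b+o(1)$ with $b=b_i(z_\infty)$. By (17), a subsequence converges in $C^{s-1}_{\rm loc}$ to a function $f$ with $|f|\le b$ and $M$-Lipschitz $f^{(s-1)}$.

If $s\ge3$, then $\epsilon/h\to0$ and $c/h=\epsilon$. The quotient in the lemma tends to $|f'(0)|d$, and Kolmogorov's inequality gives the claim.

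If $s=2$, the quotient tends to $|f(d)-f(0)|$. Rescale to $b=M=1$. The functions $1\pm f$ are nonnegative with $1$-Lipschitz derivative, so $(f')^2\le2(1-|f|)$. The odd extension of $\Phi_2$ satisfies this with equality. Taking its inverse on $[-\sqrt2,\sqrt2]$, we see that $\Phi_2^{-1}\circ f$ is $1$-Lipschitz. Since $\Phi_2'$ is even and nonincreasing on $[0,\infty)$,
$$|f(d)-f(0)|\le\max_x\big[\Phi_2(x+d)-\Phi_2(x)\big]=2\Phi_2(d/2).$$
Undoing the scaling gives $\omega_2(b,d)$. ∎

## Appendix C. Proof of Lemma 3

By (17), $|p^\top D_zr(\bar z,\bar u)|\le C\epsilon|\bar z|$, so $\|\ell\|=O(\epsilon)$. Replace $\nabla V_0^*(z)$ and $u_0^*(z)$ in $G(z)$ by $p$ and $\bar u$, and apply Taylor's formula. This gives
$$G(z)-G(\bar z)=p^\top D_zr(\bar z,\bar u)(z-\bar z)+O\big(\beta|z-\bar z|^2\big)+O\big(c(|z|+|\bar z|)|z-\bar z|\big).$$
By (19), the first term integrates to $\langle\ell,v\rangle+o(\epsilon^2)$. By (8), the second integrates to $O(\beta\|v\|^2+c^2)$, since $\beta$ is bounded. The third integrates to $O(c\epsilon)$. Substitution into (19) proves (20). ∎

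## Appendix D. Proof of Lemma 4

Let $\psi$ be the indicator of the $2c^{3/4}$-neighborhood of $z'([0,\infty))$, mollified at radius $c^{3/4}$. Then $\psi=1$ within distance $c^{3/4}$, $\psi=0$ beyond distance $3c^{3/4}$, and $|\nabla\psi|\le Cc^{-3/4}$. The residuals in (a) have derivatives $O(c^{1/4})$, which proves (a).

Suppose $\psi(z(t))>0$ along a subsequence. Since $\epsilon=\sqrt c$, there are times $t'$ with $z(t)-z'(t')=o(\epsilon)$. By (8), $\bar z(t')-\bar z(t)=O(\epsilon)$. The orbit is injective and regular, and it accumulates only at the origin, so $t'=t+O(\epsilon)$. Therefore
$$z(t)-z'(t')=\epsilon\big[y_{\hat v}(t)-y_{\hat v'}(t)\big]+(t-t')\dot{\bar z}(t)+o(\epsilon).$$
Applying $P(t)$ and dividing by $\epsilon$ gives $n_{\hat v}(t)=n_{\hat v'}(t)$. This proves (b). ∎
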